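# A Sharp Settling-Time Criterion for Smooth Recurrent Neural Networks for Linear Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how fast a smooth analog network of fixed size, with bounded states and gains, can solve linear programs when it may be started at any time and from any state in its operating range. The programs are scaled so that the data and one primal–dual solution are bounded by one. No conditioning or nondegeneracy is assumed. Let $T(L)$ be the worst-case time after which the optimality residual stays below $2^{-L}$. For nondecreasing $S\ge1$, a network with $T(L)=O(S(L))$ is proven to exist if and only if $\sum_L1/S(L)<\infty$. Thus $L\log^2L$ is attainable and $L\log L$ is not. Sufficiency is shown by an explicit ideal circuit with constant weights and a data-independent aperiodic threshold vector. Its settling time grows with the problem dimension as a square root, up to logarithmic factors. In contrast, every network of the same class with $N$ states and asymptotically constant or periodic thresholds needs time exponential in $L/N$ as $L\to\infty$.**

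## I. Introduction

Analog networks for linear programming are intended for real-time use. A new problem may then arrive at any moment, with the circuit in whatever state an earlier problem or a disturbance has left it. The designer needs a deadline by which the output will be accurate. The deadline should hold for all data and should grow slowly with the number of bits required.

The circuits of Tank and Hopfield [1] and Kennedy and Chua [2] descend a penalty function. Wang and Chankong [3] use time-varying weights in order to reach exact solutions. Wang [4] proposes to keep the weights constant and put the time variation into a decaying threshold vector. His estimate of the convergence time involves the least nonzero eigenvalue of $A^TA$, so it gives no deadline common to all data.

Later analyses of continuous dynamics also restrict either the data or the starting point. Ben-Hur et al. [5] treat random programs. For the Physarum dynamics, Straszak and Vishnoi [6] obtain an exponential rate that depends on the subdeterminants of $A$. Bonifaci [7] removes that dependence for feasible starts, with a time proportional to the inverse accuracy. Path-following methods give $L$ bits in about $\sqrt n\,L$ iterations [8], and Zhao [9] expresses the central path as a polynomial differential equation whose initial state encodes the program. Bournez, Graça, and Pouly [10], [11] realize all polynomial-time computations by polynomial differential equations, even with changing inputs. Their systems start from prescribed states, and their signals may grow with time. Polynomial-time analog computation from a prepared state is therefore known. These results do not say what is possible for a bounded circuit with no prepared state.

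The objective of this paper is to answer that question for smooth networks. A network with constant weights and time-varying thresholds is designed that settles in nearly linear time in $L$. Its dependence on $L$ is shown to be the best possible, in the form of a necessary and sufficient condition. It is also shown that constant, decaying, and periodic thresholds all force exponential time in a network of fixed size. The device proposed in [4] thus yields an exponential speedup, provided that the threshold never settles into a repeating pattern. The situation resembles feedback stabilization, where time variation overcomes an obstruction to time-invariant designs [12], [13], except that here periodic variation is insufficient.

Several ingredients are borrowed. The network follows a barrier path while updating a matrix, as in [9]. It restores its workspace by running backward, as in reversible and catalytic computation [14], [15]. Its schedule is related to universal restarts [16] and rate-monotonic scheduling [17]. The lower bounds concern a form of metastability [18]. They combine finite-time shadowing [19] with the determinant argument used by Craig and Simon [20] for Jacobi matrices. All the forms needed here are proven below.

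We first state the problem, then describe the network and its realization, and then prove the upper and lower bounds and give an example.

## II. Problem Statement

Consider the linear program with data $D=(A,b,c)$, $A\in\mathbb R^{m\times n}$:

$$\text{minimize } c^Tv\quad\text{subject to}\quad Av\le b,\quad v\ge0. \tag{1}$$

By duality, $v$ is optimal if and only if it extends to a nonnegative vector $z=(v,\lambda,s,s')$ with

$$Av+s=b,\qquad s'-A^T\lambda=c,\qquad c^Tv+b^T\lambda=0. \tag{2}$$

Write (2) as $Mz=q$, where $z\in\mathbb R^p$ and $p=2(m+n)\ge4$.

Let $\mathcal D$ be the set of data with entries in $[-1,1]$ for which (2) has a solution $z^*\in[0,1]^p$. Any solvable program can be scaled into $\mathcal D$ once a bound on one solution is known, because dividing $b$ and $c$ by a positive number divides $z^*$ by that number. This bound plays the role of $v_{\max}$ in [4]. The error of a vector $z$ is its optimality residual

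$$E(z)=\left(\|Mz-q\|^2+\|\min(z,0)\|^2\right)^{1/2}. \tag{3}$$

Vectors, states, and data carry the Euclidean norm of their entries. For a single matrix, $\|\cdot\|$ is the operator norm. We have $\|M\|\le p$ and $\|q\|\le\sqrt p$, and $E$ is convex and $2p$-Lipschitz.

A *network* for given $m,n$ is a system

$$\dot x=f(x,\theta(t),D),\qquad x\in\mathbb R^N, \tag{4}$$

whose output $z$ is a fixed 1-Lipschitz function of $x$. The *threshold vector* $\theta(t)$, $t\ge0$, is bounded, piecewise continuous, and independent of $D$. The function $f$ is continuous, and is continuously differentiable in $x$. The network is *admissible* if the following hold for some cube $X=[-r,r]^N$ with $r\ge1$.

- **A1 (bounded states).** Both $X$ and the operating range $2X$ are forward invariant for every $D\in\mathcal D$.
- **A2 (bounded gains).** On $2X$, the function $f$ is 1-Lipschitz in $x$ and in $D$, and $\partial f/\partial x$ is 1-Lipschitz in $x$.

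Assumption A1 says that the operating range leaves a margin around an invariant set. The constant 1 in A2 fixes the unit of time, without which any network could be accelerated at no cost. Every system $\dot x=-\alpha x+(\text{a bounded smooth function of }x,\theta,D)$ with $\alpha>0$ is admissible after rescaling. This includes sigmoid networks with any positive leakage. Ideal diodes and hard limiters are excluded.

For an integer $L\ge1$, the *settling time* $T(L)\in[0,\infty]$ is the infimum of the numbers $T\ge0$ such that

$$E(z(t))\le2^{-L}\quad\text{for all } D\in\mathcal D,\ \ t_0\ge0,\ \ x(t_0)\in2X,\ \ t\ge t_0+T. \tag{5}$$

One network must serve all $L$. As in the usual definition of uniform asymptotic stability, the threshold is not restarted at $t_0$.

## III. Network Configuration

### A. State Equations

The state is $x=(u,y,z)$. Here $z\in\mathbb R^p$ is the output, $y\in\mathbb R^p$ is a buffer, and

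$$u=(a,R,w_1,w_2)\in\mathbb R^p\times\mathbb R^{p\times p}\times\mathbb R^2$$

is a workspace. Hence $N=p^2+3p+2$. We take $X=[-6,6]^N$.

The activation function is $g(\zeta)=\max(\zeta,0)^2$. Define a gate and a limiter by

$$G(\zeta)=32\left[g(\zeta-\tfrac14)-2g(\zeta-\tfrac38)+g(\zeta-\tfrac12)\right],\qquad \ell(\zeta)=g(\zeta-3)-g(-\zeta-3).$$

The gate is nondecreasing, equals 0 for $\zeta\le1/4$, and equals 1 for $\zeta\ge1/2$. The limiter vanishes on $[-3,3]$.

Let $\mathbf 1$ be the vector of ones, and put

$$W=M^TM/p^2,\qquad \varphi=M^T(Ma-q)/p^2,\qquad Y=\operatorname{diag}\big(a_i(1-a_i)\big),$$

$$d=R(2a-\mathbf 1-Y\varphi),\qquad \Delta=\operatorname{diag}\big((1-2a_i)d_i\big).$$

Let $F_0(u)$ be the polynomial vector field

$$\begin{aligned}
a'&=Yd,\\
R'&=-R-R\Delta-\Delta R+R\,[\,I-2Y+2\Delta(I-Y)-YWY\,]\,R,\\
w_i'&=\tfrac12w_i(1-w_i^2),\qquad i=1,2.
\end{aligned}\tag{6}$$

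It is switched off for large $R$ by setting

$$F=[1-G(\psi(R))]\,F_0,\qquad \psi(R)=\operatorname{tr}\big[(R^TR/9)^h\big],\qquad h=\lceil\log_2p\rceil+2.$$

Let $\Omega=625p^3$ and $\rho=E^2/\Omega$. The function $\rho$ is convex. On $[-12,12]^p$ we have $E\le\sqrt p+24p^{3/2}$, so $0\le\rho\le1$ there. Put

$$U(y,z)=\big(\tfrac12\mathbf 1,\ 2I,\ \rho(y),\ \rho(z)/16\big).$$

The state equations of the proposed network are

$$\dot u=\gamma\kappa\,\theta_1u+\theta_2U(y,z)+\gamma\,\theta_3F(u)-2\gamma\kappa\,\ell(u), \tag{7}$$

$$\dot y=\gamma\,\theta_4\,G(w_1)(a-y), \tag{8}$$

$$\dot z=\gamma\,\theta_5\,G(w_2)(y-z). \tag{9}$$

The limiter acts entrywise. The parameters are $\gamma=2\ln(256\Omega)$ and $\kappa=\kappa_0+2$, where $\kappa_0$ bounds both $\|F\|$ and the Lipschitz constant of $F$ on $\|u\|_\infty\le12$ for all $D\in\mathcal D$.

The pair $(a,R)$ computes a candidate solution. The states $w_1,w_2$ amplify the errors of the buffer and the output, so that each is overwritten only when it is inaccurate.

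### B. Threshold Vector

Time is divided into unit *slots*, on each of which $\theta\in\{0,\pm1\}^5$ is constant. The *program* $B_k$, $k\ge0$, consists of eight phases of $2^k$ slots each. Components not listed are zero.

| Phase | Threshold | Purpose |
|---|---|---|
| 1 | $\theta_1=-1$ | shrink the workspace |
| 2 | $\theta_2=1$ in the first slot only | add $U$ |
| 3 | $\theta_3=1$ | solve |
| 4 | $\theta_4=1$ | move $y$ toward $a$ |
| 5 | $\theta_5=1$ | move $z$ toward $y$ |
| 6 | $\theta_3=-1$ | undo phase 3 |
| 7 | $\theta_2=-1$ in the first slot only | undo phase 2 |
| 8 | $\theta_1=1$ | undo phase 1 |

Long programs give high accuracy. Since $t_0$ may fall inside a very long program, short programs must interrupt long ones.

Let $S$ be a positive nondecreasing function with $\sum_{L\ge1}1/S(L)\le1$. Let $P_k$ be the least power of two with $P_k\ge64S(2^k)$. Monotonicity gives $\sum_k2^k/S(2^k)\le2$, so

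$$\sum_{k\ge0}32\cdot2^k/P_k\le1. \tag{10}$$

We define *jobs* $Q_j$ and *ladders* $\Lambda_k$ recursively, writing concatenation as a product.

- The ladder of height $k$ is $\Lambda_k=Q_0Q_1\cdots Q_k$.
- The job $Q_j$ consists of the slots of $B_j$, called its *own* slots, with insertions. After own slot number $i$, $1\le i\le8\cdot2^j$, insert $\Lambda_k$ for the largest $k$ such that $P_k$ divides $i$, if there is one.

An inserted ladder satisfies $32\cdot2^k\le P_k\le8\cdot2^j$. Hence $k\le j-2$, and the recursion is well defined. The lengths in slots obey

$$|Q_j|\le16\cdot2^j,\qquad|\Lambda_k|\le32\cdot2^k. \tag{11}$$

Indeed, $|Q_j|\le8\cdot2^j\big(1+\sum_{k\le j-2}|\Lambda_k|/P_k\big)$, so (11) follows from (10) by induction. The threshold vector is

$$\theta=\Lambda_0\Lambda_1\Lambda_2\cdots. \tag{12}$$

This sequence depends only on $S$.

## IV. Circuit Realization

Since $\zeta^2=g(\zeta)+g(-\zeta)$ and $4\zeta\zeta'=(\zeta+\zeta')^2-(\zeta-\zeta')^2$, four neurons with activation $g$ form a multiplier. Equations (7)–(9) are therefore realized by $N$ integrators and $O(p^3\log p)$ ideal memoryless neurons. All connection weights are constant and independent of the data. The data and the five signals $\theta_i$ enter as additive biases. No division or matrix inversion is used.

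*Lemma 1:* One may take $\kappa_0=O(\sqrt p\log p)$. The network (7)–(9), (12) then becomes admissible when it is slowed by a factor $\Gamma=O(\sqrt p\log^3p)$, so that each slot lasts $\Gamma$ time units. The implied constants are absolute.

*Proof:* Let $x\in2X$. If $|u_i|\ge6$, the limiter term in (7) points inward and has magnitude at least $18\gamma\kappa$. The other terms total at most $13\gamma\kappa+2$. Since $\theta_4,\theta_5\ge0$, the vector $y$ moves toward $a$ and $z$ moves toward $y$. This proves A1.

Suppose that $\|u\|_\infty\le12$ and $\|R\|\le3$. After expansion, each term in the first two lines of (6) is a product of boundedly many of the matrices $R$, $\operatorname{diag}(a)$, $M/p$, $M^T/p$. It involves at most one of the vectors $\mathbf 1$, $q/p$, possibly through the diagonal matrix $\Delta$. These matrices have norm $O(1)$ and these vectors have norm at most $\sqrt p$. Each term therefore has entrywise Euclidean norm $O(\sqrt p)$. Differentiation in a unit direction of $u$ or $D$ replaces one factor by a factor of norm $O(1)$. Thus $F_0$ and its first two derivatives are $O(\sqrt p)$.

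The field $F$ vanishes where $\psi\ge1/2$. Where $\psi\le1/2$, the Schatten $2h$-norm of $R/3$ is at most 1. There $\|R\|\le3$, and Hölder's inequality for traces bounds the first two derivatives of $\psi$ by $h$ and $h^2$. Consequently $F$ is $O(h\sqrt p)$-Lipschitz in $(u,D)$, and its derivative in $u$ is $O(h^2\sqrt p)$-Lipschitz.

The corresponding constants are $O(1)$ for $U$, by the choice of $\Omega$. They are $O(\gamma\kappa)$ for the first and last terms of (7), and $O(\gamma\sqrt p)$ for (8) and (9). As $\gamma$ and $h$ are $O(\log p)$, dividing the right-hand sides by a suitable $\Gamma=O(\sqrt p\log^3p)$ gives A2. ■

## V. Asymptotic Properties

This section first analyzes the proposed network and then proves lower bounds for all admissible networks.

### A. The Proposed Network

*Lemma 2:* Let $D\in\mathcal D$. Let $u(\tau)$ solve $u'=F(u)$ from $(\frac12\mathbf 1,2I,w_1(0),w_2(0))$, where $w_i(0)\in[0,1]$. For all $\tau>0$,

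$$a(\tau)\in(0,1)^p,\qquad\|R(\tau)\|\le2,\qquad E(a(\tau))^2\le\frac{p^3}{e^\tau-1},$$

$$w_i(\tau)=\frac{w_i(0)e^{\tau/2}}{\sqrt{1+w_i(0)^2(e^\tau-1)}}\in[0,1]. \tag{13}$$

Moreover, $a(\tau)$ converges as $\tau\to\infty$.

*Proof:* We construct the solution. Put $\mu=e^\tau-1$, and let $a$ be the unique minimizer on $(0,1)^p$ of

$$\frac{\mu}{2p^2}\|Ma-q\|^2-\sum_i\ln\big(a_i(1-a_i)\big).$$

It satisfies

$$2a-\mathbf 1+\mu Y\varphi=0. \tag{14}$$

The Hessian is $Y^{-1}ZY^{-1}$, where $Z=I-2Y+\mu YWY\succeq I/2$. Define $R=Z^{-1}$. Then $\|R\|\le2$, and at $\tau=0$ we have $a=\frac12\mathbf 1$ and $R=2I$.

Differentiating the stationarity condition and using (14) gives

$$ZY^{-1}a'=-(\mu+1)Y\varphi=2a-\mathbf 1-Y\varphi.$$

Hence $a'=Yd$ and $Y'=\Delta Y$. Substituting $\mu YWY=Z-I+2Y$ in the derivative of $Z$ gives

$$Z'=Z+\Delta Z+Z\Delta-[\,I-2Y+2\Delta(I-Y)-YWY\,].$$

Thus $R'=-RZ'R$ is the second line of (6). Formula (13) solves the third line. Since $\psi(R)\le p(4/9)^h\le1/4$, we have $F=F_0$ along this curve, so it is the required solution.

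Multiplying (14) by $(a-z^*)^TY^{-1}$ gives

$$\frac{\mu}{p^2}\|Ma-q\|^2=\sum_i\left[\frac{a_i-z_i^*}{a_i}+\frac{z_i^*-a_i}{1-a_i}\right]\le p,$$

because in each bracket one term is nonpositive and the other is at most 1. Finally, (14) shows that $a$ is a bounded semialgebraic function of $\mu$. Its coordinates are eventually monotone, so it converges. ■

The next lemma shows that a ladder repairs an inaccurate output, and that it leaves an interrupted computation intact when no repair is needed. Put

$$\epsilon_k=(256\Omega)^{-2^k}=\exp(-\gamma2^k/2).$$

*Lemma 3:* Let $D\in\mathcal D$, and apply $\Lambda_k$ to any state in $2X$.

(a) Neither $\rho(y)$ nor $\rho(z)$ ever exceeds its initial value. At the end, both are at most $16\epsilon_k$.

(b) If both are initially at most $\epsilon_k/8$, then $y$ and $z$ remain constant. If also $\|u\|_\infty\le3$ initially, then $u$ ends at its initial value.

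*Proof:* We first prove (a) and (b) with $B_k$ in place of $\Lambda_k$. Write $\epsilon=\epsilon_k$ and $\tau=\gamma2^k$, so that $e^{-\tau}=\epsilon^2$.

In phase 1 every $|u_i|$ decays at rate at least $\gamma\kappa$, since the limiter only adds damping. After one slot, $\|u\|_\infty\le3$. At the end of the phase,

$$\|u\|\le24p\,e^{-\kappa\tau}\le e^{-(\kappa_0+1)\tau}.$$

Phase 2 adds $U(y,z)$. By Gronwall's inequality, phase 3 follows the solution in Lemma 2 from $U(y,z)$ to within $\epsilon^2$. That solution has entries of magnitude at most 2, so the limiter stays inactive. At the end of phase 3,

$$E(a)\le2p^{3/2}\epsilon+2p\epsilon^2,\qquad\text{and hence}\qquad\rho(a)\le\epsilon/8.$$

By (13), a loaded value $w_i(0)\le\epsilon/8$ leads to $w_i\le1/8+\epsilon^2$, so $G(w_i)=0$. A loaded value $w_i(0)\ge\epsilon$ leads to $w_i\ge2^{-1/2}-\epsilon^2$, so $G(w_i)=1$. The workspace is constant during phases 4 and 5.

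In phase 4, $y$ is constant if $\rho(y)\le\epsilon/8$. Otherwise it moves along a segment toward the better point $a$, and by convexity $\rho(y)$ does not exceed its initial value. If that value is at least $\epsilon$, the gate is fully open and the final value is at most $\epsilon^2+\epsilon/8$. In every case phase 4 ends with $\rho(y)\le\epsilon$.

In phase 5, $z$ is constant if $\rho(z)\le2\epsilon$. Otherwise it moves toward the better point $y$. If $\rho(z)\ge16\epsilon$, the gate is fully open and the final value is at most $\epsilon^2+\epsilon$. No other phase moves $y$ or $z$. This proves (a) and the first part of (b) for $B_k$.

Under both hypotheses of (b), the limiter is inactive from the start and $U(y,z)$ does not change. Phases 6, 7, and 8 then retrace phases 3, 2, and 1 exactly. This completes (b) for $B_k$. We have also shown the following.

(c) In $B_k$, $\|u\|_\infty\le3$ from the end of the first slot to the end of phase 5. Under both hypotheses of (b), this holds throughout.

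We now use induction on $k$. The cases $k=0,1$ follow because $Q_0=B_0$ and $Q_1=B_1$. For $k\ge2$, write $\Lambda_k=\Lambda_{k-1}Q_k$. At the start of $Q_k$, both $\rho(y)$ and $\rho(z)$ are at most

$$16\epsilon_{k-1}=16\epsilon_{k-2}^2\le\epsilon_{k-2}/8.$$

Every ladder inserted in $Q_k$ has height at most $k-2$. Consider these ladders in order. Up to the end of phase 5, properties (a) and (c) of $B_k$ show that each one starts under both hypotheses of (b) for its own height. It therefore keeps $y,z$ constant and restores $u$. Each later one satisfies the first hypothesis of (b) and keeps $y,z$ constant. Thus $y,z$ evolve as under $B_k$, with pauses, and (a) follows.

The hypotheses of (b) for height $k$ are preserved by $\Lambda_{k-1}$. The first of them makes $y,z$ constant in $Q_k$, as just shown. Under both, (c) shows that every inserted ladder restores $u$, so $Q_k$ does too. ■

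*Theorem 1:* Let $S$ be positive and nondecreasing with $\sum_{L\ge1}1/S(L)\le1$. The admissible network of Lemma 1 satisfies

$$T(L)\le C\sqrt p\,(\log p)^3\,S(L)\qquad(L\ge1),$$

where $C$ is an absolute constant. For every $D\in\mathcal D$, $t_0\ge0$, and $x(t_0)\in2X$, its output converges to an optimal primal–dual solution. For trajectories with $t_0=0$, the bound holds with $L$ in place of $S(L)$.

*Proof:* We measure time in slots. Fix $k$ and write $P=P_k=2^{k^*}$. By (10), $k^*\ge k+5$. Call a ladder $\Lambda_j$ with $k\le j<k^*$ a *block*. By (11), a block has length at most $16P$.

For $j\ge k^*$, divide the own slots of $Q_j$ into consecutive groups of $P$. A group, together with the ladders inserted strictly inside it, is called a *gap*. Those ladders have heights below $k$, so a gap has length at most $2P$ by (10) and (11). Since $P$ divides $2^j$, all the own slots in a gap belong to one phase. Each gap is followed by an inserted ladder of height at least $k$.

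A ladder of height $j\ge k$ is either a block or equals $\Lambda_{k^*-1}Q_{k^*}\cdots Q_j$. By induction on $j$, it is a concatenation of blocks and gaps that begins and ends with a block and has no two adjacent gaps. The signal (12) thus has such a decomposition after its initial part $\Lambda_0\cdots\Lambda_{k-1}$, whose length is at most $P$. Hence $[t_0,t_0+34P]$ contains a complete block.

By Lemma 3(a), every block that starts at or after $t_0$ ends with

$$\rho(y)\le16\epsilon_k,\qquad\rho(z)\le16\epsilon_k. \tag{15}$$

We claim that the bound on $\rho(z)$ holds at all times after the first such block. It persists during blocks by Lemma 3(a). A later gap follows a block, so it starts with (15). There are two cases.

- If the gap is not in phase 5, its own slots do not move $z$, and its inserted ladders preserve the bound.
- If the gap is in phase 5, its own slots do not move $y$. Its inserted ladders preserve both bounds, so $\rho(y)\le16\epsilon_k$ throughout. Its own slots move $z$ toward $y$, which preserves the bound on $\rho(z)$ by convexity.

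This proves the claim. No assumption was made on the workspace of a job already in progress at $t_0$. For $t\ge t_0+34P$ we obtain

$$E(z(t))^2\le16\Omega\epsilon_k\le16^{-2^k}.$$

Choose $k$ with $2^k\le L<2^{k+1}$. Then $E(z(t))\le2^{-L}$ and $P<128S(L)$. Multiplying by the slot length $\Gamma$ gives the bound on $T(L)$. If $t_0=0$, the term $\Lambda_k$ of (12) ends within $64L$ slots, and Lemma 3(a) applies to it and to all later terms.

It remains to prove convergence. All but finitely many terms of (12) start after $t_0$, so $\rho(y)$ and $\rho(z)$ tend to zero. By the proof of Lemma 3, in these terms $y$ moves only in phase 4 of a constituent job $Q_j$ that starts with $\rho(y)>\epsilon_j/8$. Its target is then within $\epsilon_j^2$ of the point $a(\gamma2^j)$ of Lemma 2. Such indices $j$ tend to infinity with time, so the targets tend to $a(\infty)$.

Write (8) as $\dot y=\alpha(t)(a-y)$ with $\alpha\ge0$. If $\int\alpha<\infty$, then $y$ has finite length and converges. Otherwise $y\to a(\infty)$. The same argument applied to (9) shows that $z$ converges, and its limit has $E=0$. ■

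For a solvable program with rational data, both a solution bound and the constant in Hoffman's error bound [21] have polynomial bit length. After scaling, Theorem 1 therefore brings $v$ within $2^{-L}$ of the optimal set in time polynomial in $L$ and the input length. The network itself depends only on $m$, $n$, and $S$, which may be any polynomially bounded choice.

### B. Limits for All Admissible Networks

Now consider an arbitrary admissible network. Put $\sigma=8\cdot2^{-L}$. Let $D_0=0$. Let $D_+$ have $A_{11}=\sigma$, and let $D_-$ have $A_{11}=b_1=-\sigma$, with all other entries zero. For $\sigma\le1$ these data lie in $\mathcal D$. The first row of (2) gives $\sigma v_1\le2E$ for $D_+$ and $\sigma(1-v_1)\le2E$ for $D_-$. Thus

$$E\le2^{-L}\quad\text{implies}\quad v_1\le\tfrac14\ \text{ for }D_+,\qquad v_1\ge\tfrac34\ \text{ for }D_-. \tag{16}$$

Fix a sampling period $\Pi>0$. Let $\Psi_j^0$ and $\Psi_j^\pm$ be the state transition maps from time $j\Pi$ to $(j+1)\Pi$ for these data. By A2 and Gronwall's inequality, there is $\beta\ge3$, depending only on $\Pi$, such that on $2X$:

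- the Jacobian of $\Psi_j^0$ has norm at most $\beta$ and is $2\beta$-Lipschitz;
- $\|\Psi_j^\pm-\Psi_j^0\|\le(\beta-\frac12)\sigma$.

For $\Pi=1$ the three Gronwall bounds are $e$, $e(e-1)$, and $(e-1)\sqrt2\,\sigma$, so we may take $\beta=3$.

Given $N\times N$ matrices $J_j$ and an interval $\mathcal I=\{i,\dots,i+K-1\}$ of nonnegative integers, define

$$(\mathcal L\xi)_j=\xi_{j+1}-J_j\xi_j\quad(j\in\mathcal I),\qquad H_{\mathcal I}=\mathcal L\mathcal L^T,$$

where $\xi=(\xi_i,\dots,\xi_{i+K})$. The matrix $H_{\mathcal I}$ is block tridiagonal of order $NK$, and subintervals of $\mathcal I$ give its principal submatrices. Deleting the first block column of $\mathcal L$ leaves a square matrix of determinant one. Hence, if all $\|J_j\|\le\beta$,

$$\det H_{\mathcal I}\ge1,\qquad\|H_{\mathcal I}\|\le(1+\beta)^2. \tag{17}$$

*Lemma 4:* Suppose that $K\Pi>T(L)$. Let $\bar x_i,\dots,\bar x_{i+K}\in X$ and $\|J_j\|\le\beta$ satisfy

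$$\|\Psi_j^0(\bar x_j+\xi)-\bar x_{j+1}-J_j\xi\|\le\sigma/2+\beta\|\xi\|^2 \tag{18}$$

for all $j\in\mathcal I$ and $\|\xi\|\le1$. Then

$$\lambda_{\min}(H_{\mathcal I})\le256\beta^2\sqrt K\,2^{-L}.$$

*Proof:* Put $\delta=(\sigma\sqrt K)^{1/2}$. The claimed bound is $32\beta^2\delta^2$. For $\delta\ge1/4$ it follows from (17). Suppose that $\delta<1/4$ and that the bound fails. Then the right inverse $\mathcal L^+=\mathcal L^TH_{\mathcal I}^{-1}$ has norm less than $1/(2\beta\delta)$.

For either sign, define

$$\mathcal N(\xi)_j=\Psi_j^\pm(\bar x_j+\xi_j)-\bar x_{j+1}-J_j\xi_j.$$

On the ball $\|\xi\|\le\delta$, all the points $\bar x_j+\xi_j$ lie in $2X$, and

$$\|\mathcal N(\xi)\|\le\beta\sigma\sqrt K+\beta\|\xi\|^2\le2\beta\delta^2.$$

Thus $\mathcal L^+\mathcal N$ maps the ball into itself and has a fixed point by Brouwer's theorem. At the fixed point $\mathcal L\xi=\mathcal N(\xi)$, which says that $\bar x_j+\xi_j$ is a sampled trajectory for $D_\pm$.

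The two trajectories so obtained both end within $\delta$ of $\bar x_{i+K}$. Their final outputs differ by less than $1/2$, although both have run for longer than $T(L)$. This contradicts (16). ■

Fast settling thus forces a small eigenvalue in every time window. The determinant in (17) limits how many small eigenvalues there can be.

*Theorem 2:* Every admissible network with $N$ states satisfies

$$\sum_{L=1}^\infty\frac1{T(L)+2}\le8N+13. \tag{19}$$

*Proof:* Take $\Pi=1$ and $\beta=3$. Let $\bar x_j$ be any sampled trajectory in $X$ for $D_0$, and let $J_j$ be the Jacobian of $\Psi_j^0$ at $\bar x_j$. Taylor's theorem gives (18) for all $j$ and $L$.

Put $K_L=\lfloor T(L)\rfloor+1$. Let $\mathcal S$ be any finite set of integers $L\ge25$ with $K_L\le2^L$. For $L\in\mathcal S$, Lemma 4 shows that the matrix of every interval of length $K_L$ has an eigenvalue at most $2^{12-L/2}$.

Let $H$ be the matrix of $\{0,\dots,K-1\}$. This interval contains $\lfloor K/(K_L+1)\rfloor$ subintervals of length $K_L$ separated by single indices. Their union gives a block diagonal principal submatrix of $H$. By Cauchy interlacing, $H$ has at least that many eigenvalues not exceeding $2^{12-L/2}$.

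An eigenvalue $\mu$ satisfies $\mu\le2^{12-L/2}$ for at most $2\log_2^+(1/\mu)$ integers $L\ge25$, where $\log_2^+=\max(\log_2,0)$. Summing over the $NK$ eigenvalues and using both parts of (17),

$$\sum_{L\in\mathcal S}\left\lfloor\frac K{K_L+1}\right\rfloor\le2\sum_\mu\log_2^+\frac1\mu\le2\sum_\mu\log_2^+\mu\le8NK.$$

Divide by $K$ and let $K\to\infty$. Since $K_L+1\le T(L)+2$, the indices in $\mathcal S$ contribute at most $8N$ to (19). The indices $L\le24$ contribute at most 12. Those with $K_L>2^L$ contribute at most $\sum2^{-L}=1$. ■

*Corollary:* Fix $m,n\ge1$, and let $S\ge1$ be nondecreasing. An admissible network with $T(L)=O(S(L))$ exists if and only if $\sum_L1/S(L)<\infty$.

*Proof:* Necessity follows from Theorem 2. For sufficiency, apply Theorem 1 to a constant multiple of $S$. ■

If $\phi(t)=\#\{L:T(L)\le t\}$ is the number of bits guaranteed after time $t$, the sum in (19) equals $\int_0^\infty\phi(t)(t+2)^{-2}dt$. The criterion thus has the form of the Paley–Wiener condition for causal filters, with time in place of frequency. In particular, no admissible network has an exponential error bound that is uniform in the sense of (5).

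The last result shows that the irregularity of (12) is needed.

*Theorem 3:* Suppose that an admissible network with $N$ states has $\theta(t)-\theta_*(t)\to0$, where $\theta_*$ has period $\Pi$. Then, with $\beta$ depending only on $\Pi$,

$$T(L)\ge\frac{\Pi}{24\beta N}\,2^{L/(2N+1)}-\Pi.$$

In particular, if $\theta$ is constant or convergent, then $T(L)\ge2^{L/(2N+1)}/(72N)-1$.

*Proof:* Assume that $T(L)<\infty$, and put $K=\lfloor T(L)/\Pi\rfloor+1$. By uniform continuity of $f$ and Gronwall's inequality, $\Psi_j^0$ converges uniformly on $2X$ to a map $\Psi_*$. This map sends $X$ into itself, so it has a fixed point $\bar x\in X$. Let $J$ be a limit point of the Jacobians of $\Psi_j^0$ at $\bar x$. Passing to the limit in Taylor's inequality gives

$$\|\Psi_*(\bar x+\xi)-\bar x-J\xi\|\le\beta\|\xi\|^2\qquad(\|\xi\|\le1).$$

Hence (18) holds with $\bar x_j=\bar x$ and $J_j=J$ on every sufficiently late interval $\mathcal I$ of length $K$.

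Let $\eta=(\eta_j)_{j\in\mathcal I}$ be a unit vector, and put $\hat\eta(\omega)=\sum_j\eta_je^{\mathrm ij\omega}$. Then $\|\hat\eta(\omega)\|^2\le K$, and Parseval's identity gives

$$\eta^TH_{\mathcal I}\eta=\frac1{2\pi}\int_0^{2\pi}\|(e^{\mathrm i\omega}I-J^T)\hat\eta(\omega)\|^2\,d\omega.$$

Remove an arc of half-width $1/(NK)$ about the argument of each nonzero eigenvalue of $J$. These arcs have total length at most $2/K$. They carry at most $1/\pi$ of the probability measure $\|\hat\eta\|^2d\omega/2\pi$.

Outside the arcs, $e^{\mathrm i\omega}$ is at distance at least $\sin(1/(NK))\ge1/(2NK)$ from every eigenvalue. The matrix $e^{\mathrm i\omega}I-J^T$ then has determinant at least $(2NK)^{-N}$ in modulus, and norm at most $2\beta$. Its least singular value is therefore at least $2\beta(4\beta NK)^{-N}$. Together with Lemma 4, this gives

$$2\beta^2(4\beta NK)^{-2N}\le\lambda_{\min}(H_{\mathcal I})\le256\beta^2\sqrt K\,2^{-L}.$$

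Thus $(4\beta NK)^{2N+1}\ge2^{L-7}$. The first bound follows from $2^{7/3}<6$ and $K\le T(L)/\Pi+1$. For convergent $\theta$, take $\Pi=1$ and $\beta=3$. ■

## VI. Illustrative Example

Take $S(L)=2L(1+\log_2L)^2$. Grouping $L$ between powers of two gives $\sum1/S(L)\le\pi^2/12<1$. The first insertion periods are $P_0=128$, $P_1=1024$, and $P_2=8192$.

Let $m=n=2$, $c=0$, and $0<\sigma\le1/16$. Consider the constraints $v\ge0$ and $(v_1+v_2)/2\ge1/2$, together with one of

$$\frac{v_1+v_2}2+\sigma v_1\le\frac12,\qquad\qquad\frac{v_1+v_2}2-\sigma v_1\le\frac12-\sigma.$$

The first choice forces $v_1=0$ and the second forces $v_1\ge1$. Adding the two primal rows of (2) and applying the Cauchy–Schwarz inequality gives (16) again. These programs can replace $D_\pm$ in Lemma 4, with $D_0$ their common limit as $\sigma\to0$. All entries of $A$ and $b$ are close to $\pm1/2$, so the lower bounds do not rest on poorly scaled data.

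For this size the proposed network has $N=90$. By Theorem 1 it separates the two cases in time $O(L\log^2L)$, where $\sigma=8\cdot2^{-L}$. The proof of Theorem 3 uses accuracy only through (16). An admissible network of the same size with a decaying threshold therefore needs worst-case time at least of order $2^{L/181}$ merely to satisfy the bounds on $v_1$ in (16). The separation is asymptotic, and appears only when $L$ is large compared with $N\log N$.

## VII. Conclusions

For smooth networks with bounded states and gains, the attainable uniform settling times for scaled linear programs have been characterized by the condition $\sum1/S(L)<\infty$. An explicit network with constant weights attains every such order, and its output converges to an optimal solution. At fixed network size, polynomial settling time is impossible with thresholds that are asymptotically constant or periodic.

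The design is an ideal circuit and has not been simulated. It uses $O(p^2)$ integrators and an external threshold generator, and its workspace need not come to rest. It has a limited tolerance to errors. If an additive disturbance has norm at most $\delta$ and the state stays in $2X$, Gronwall's inequality over the last $T(L)$ time units gives $E(z(t))\le2^{-L}+2p\,\delta e^{T(L)}$ for all $t\ge t_0+T(L)$. Errors therefore do not accumulate, but this estimate calls for about $T(L)$ bits of precision. The best possible noise tolerance, and the attainable settling times of networks with ideal diodes, are not determined here.
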